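# NON-NEGATIVE SMOOTHERS WITH UNIFORMLY SMALL BIAS ON ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** On regular designs, beta kernel smoothers have non-negative weights, a uniformly small bias and the optimal order of mean integrated squared error. This paper determines how far these three properties can be kept for $n$ arbitrary fixed design points in $[0,1]^d$. The regression function has bounded first and second derivatives. The risk is the largest squared bias plus the average variance, both taken over the design points. For each fixed $d$, the best non-negative smoother on the least favourable design has risk of exact order $(\sqrt{\log n}/n)^{4/(d+4)}$, so the three properties are incompatible in general. This bound is achieved on every design by an average of regressograms which is admissible under normal errors. For curves, requiring total positivity changes the exact worst-case order to $(\log n/n)^{4/5}$. Requiring both total positivity and admissibility changes it to $(\sqrt{\log n}/n)^{8/11}$.

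*Key words and phrases:* Admissibility, beta kernels, boundary bias, Mahler volume, nonparametric regression, regressogram, total positivity.

## 1. Introduction

A smoother with non-negative weights respects the range of the data, but at the edge of the design it can average in one direction only. The usual remedies for the resulting bias, such as local linear fitting (Fan (1993)), introduce negative weights. Chen (2000), extending Brown and Chen (1999), showed that negative weights can be avoided. His beta kernel smoothers are non-negative, have bias $O(b)$ uniformly on $[0,1]$, and have integrated variance $O(n^{-1}b^{-1/2})$. A suitable bandwidth $b$ then gives the optimal rate $n^{-4/5}$.

That analysis requires a design density which is Lipschitz and bounded away from zero. A general design has gaps and clusters, and hence edges at many places and on many scales. It is natural to ask whether some smoother has the three properties of the beta smoother on every design. Since Chen's second smoother improves on his first, one may also ask for a smoother which cannot be improved, that is, an admissible one.

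Several lines of work bear on these questions. Minimax properties of beta, Dirichlet and gamma kernel density estimators were studied by Bertin and Klutchnikoff (2011), Bertin, Genest, Klutchnikoff and Ouimet (2023) and Ouimet (2026). Mammen and Marron (1997) and Hall and Presnell (1999) removed design bias with non-negative weights in the interior of regular designs. Arlot and Genuer (2014) and Mourtada, Gaïffas and Scornet (2020) obtained second order rates for averages of regressograms, on regular designs and away from the boundary. Cohen (1966) characterised admissible linear estimators, and Milanfar (2013) studied symmetrised kernel smoothers. None of these results controls the bias of a non-negative smoother uniformly over an arbitrary design.

This paper answers both questions in every fixed dimension $d$, for regression functions with two bounded derivatives and with errors measured at the design points. On every design there is an admissible non-negative smoother with bias at most $b$ and integrated variance $O(n^{-1}b^{-d/2}\sqrt{\log n})$. For a range of $b$ which includes the optimal value, there are designs on which no non-negative smoother does better. The logarithmic factor has the same power in all dimensions.

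For curves we also consider total positivity. This property of the beta kernel prevents the fit from crossing a level more often than the data do. On the worst design it costs a further logarithmic factor. Combined with admissibility it costs a power of $n$, although admissibility by itself costs nothing in order.

The paper is organised as follows. Section 2 introduces the estimator, and Section 3 bounds its bias. Section 4 gives its variance and the matching lower bound. Totally positive smoothers are treated in Section 5, and a comparison with local linear fitting is made in Section 6. Section 7 extends the lower bound to monotone nonlinear estimators. The longer derivations are in the Appendix.

## 2. A Merging Estimator

Consider the model
$$y_i=m(x_i)+\epsilon_i,\qquad i=1,\ldots,n. \tag{2.1}$$
We assume throughout that

(i) $x_1,\ldots,x_n$ are arbitrary fixed points of $[0,1]^d$, with ties allowed;

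(ii) the $\epsilon_i$ are uncorrelated, with mean zero and variance $\sigma^2>0$;

(iii) $m$ belongs to the class $\mathcal M$ of $C^2$ functions on $[0,1]^d$ with $|\nabla m|\le1$ and $\|\nabla^2m\|_{\rm op}\le 1$.

Put $L=1+\log n$. Constants $c,C,C_0,C_1,\ldots$ are positive and depend only on $d$.

A *smoother* is a matrix $W=(w_{ij})$, not depending on the responses, whose rows sum to one. It gives the estimates $\hat m(x_i)=\sum_jw_{ij}y_j$. Define
$$B(W)=\sup_{m\in\mathcal M}\max_i|E\hat m(x_i)-m(x_i)|,\qquad V_i=\sum_jw_{ij}^2,\qquad V(W)=\sum_iV_i.$$
The mean integrated squared error $MISE=n^{-1}\sum_iE\{\hat m(x_i)-m(x_i)\}^2$ satisfies
$$\sigma^2V(W)/n\le MISE\le R(W):=B(W)^2+\sigma^2V(W)/n. \tag{2.2}$$
Thus the risk $R(W)$ is small exactly when both the uniform bias and the $MISE$ are small. Moving each design point by at most $t$ changes $B(W)$ by at most $2t$, so ties play no essential role below.

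We call $W$ *admissible* if, under independent normal errors, $Wy$ is admissible for an unrestricted mean vector with squared error loss. By Cohen (1966), this holds if and only if $W$ is symmetric, its eigenvalues lie in $[0,1]$, and at most two of them equal one.

For a non-negative smoother let $\mu_i=\sum_jw_{ij}(x_j-x_i)$ and $q_i=\sum_jw_{ij}|x_j-x_i|^2$. Then
$$B(W)\le\max_i(|\mu_i|+q_i/2),\qquad |\mu_i|\le B(W),\qquad q_i\le2\sqrt d\,B(W). \tag{2.3}$$
The first inequality is Taylor's theorem. The others follow by taking $m$ linear and $m(x)=|x-x_i|^2/(2\sqrt d)$.

The estimator is built by merging cells two at a time, as in the clustering method of Ward (1963). Here the pair is random, and is chosen so that each cell mean hardly moves in expectation.

Let $\phi(x)=(x,|x|^2)\in\mathbb R^{d+1}$. For a cell $a$ of a partition of $\{1,\ldots,n\}$, let $n_a$ be its size, $z_a$ the mean of its design points, and $s_a$ their mean squared distance from $z_a$. The mean of $\phi(x_j)$ over the cell is
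$$\Phi_a=(z_a,|z_a|^2+s_a).$$
After two cells have been merged, $\Phi_a'$ denotes the corresponding mean for the cell which now contains $a$.

Fix $\beta\in(0,1]$, and put
$$N=\lceil C_1L^{1/2}\beta^{-d/2}\rceil,\qquad \beta_M=\beta(N/M)^{1/d},\qquad\eta_M=(N/M)^{1/2}.$$
A derivation given in the Appendix shows that $C_1$ can be chosen with the following property. For every partition with $M>N$ cells, there is a probability distribution on pairs of cells such that merging a random pair gives
$$|E\Phi_a'-\Phi_a|\le\frac{4(\beta_M+\eta_Ms_a)}{M}\qquad\text{for every cell }a. \tag{2.4}$$
Finding this distribution is a finite convex feasibility problem.

Start from $n$ singletons and merge according to (2.4) until $\min(n,N)$ cells remain. Let $\Pi$ be the resulting regressogram, that is, the matrix which replaces each response by the average over its cell. The *merging smoother* is
$$W_\beta=(1-\beta)E\Pi+\beta n^{-1}\mathbf 1\mathbf 1^T. \tag{2.5}$$
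It is a weighted average of finitely many regressograms, and so has non-negative weights.

## 3. Local Properties

We show that on every design
$$B(W_\beta)\le C\beta. \tag{3.1}$$
The last term of (2.5) contributes at most $\sqrt d\,\beta$ to the bias. It therefore suffices to consider $E\Pi$, and we may assume $n>N$.

Fix $i$. At the stage with $M$ cells, let $\Phi^{(M)}$ and $s^{(M)}$ be the values of $\Phi_a$ and $s_a$ for the cell containing $i$. Put $A_M=|E\Phi^{(M)}-\phi(x_i)|$, so that $A_n=0$. The mean of $|x_j-x_i|^2$ over this cell equals
$$(-2x_i,1)\cdot\{\Phi^{(M)}-\phi(x_i)\} \tag{3.2}$$
and is at least $s^{(M)}$. Hence $Es^{(M)}\le3\sqrt d\,A_M$.

Applying (2.4) conditionally on the current partition gives
$$A_{M-1}\le\Big(1+\frac{12\sqrt d\,\eta_M}{M}\Big)A_M+\frac{4\beta_M}{M}.$$
Since $\sum_{M>N}\eta_M/M\le2$ and $\sum_{M>N}\beta_M/M\le d\beta$, we obtain $A_N\le C\beta$. Row $i$ of $E\Pi$ has $|\mu_i|\le A_N$ and, by (3.2), $q_i\le3\sqrt d\,A_N$. Now (3.1) follows from (2.3).

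## 4. Global Properties

The lower bounds are stated for
$$n^{-2/(d+3)}\le b\le n^{-1/(d+4)}. \tag{4.1}$$
For large $n$ this range contains every optimal bandwidth that occurs below.

**Theorem 1.** *(a) For every design and every $b\in(0,1]$ there is an admissible weighted average of regressograms $W$ with*
$$B(W)\le b,\qquad V(W)\le Cb^{-d/2}L^{1/2}. \tag{4.2}$$

*(b) If $n\ge n_0(d)$ and (4.1) holds, there is a design on which every non-negative smoother with $B(W)\le b$ satisfies*
$$V(W)\ge cb^{-d/2}L^{1/2}. \tag{4.3}$$

For (a), take $W=W_\beta$ with $\beta$ a small multiple of $b$, and use (3.1). A regressogram is an orthogonal projection whose trace is its number of cells. So $W_\beta$ is symmetric with eigenvalues in $[0,1]$, and
$$V(W_\beta)={\rm tr}\,W_\beta^2\le{\rm tr}\,W_\beta\le N.$$
On the orthogonal complement of $\mathbf 1$ its eigenvalues are at most $1-\beta$. Thus it is admissible.

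For (b) we use a design which repeatedly thins out towards a gap. Let $C_2\ge6\sqrt d$ be a constant, and put
$$K=\Big\lfloor\frac{\log_2n}{d+3}\Big\rfloor,\qquad h=(C_2b)^{1/2},\qquad\delta=hK^{-1/2}.$$
Note that $K\delta\to0$ uniformly under (4.1). The *sites* are the points of $[0,1]^d$ whose first coordinate is
$$(2Kr+k)\delta,\qquad 0\le r<\lfloor(2K\delta)^{-1}\rfloor,\quad1\le k\le K,$$
and whose other coordinates are multiples of $h$. There are at least $cK^{1/2}h^{-d}$ sites. Put $2^{K-k}$ design points at each site with index $k$. This uses at most $C2^Kh^{-d}\le Cn^{(d+1)/(d+3)}$ points. Put the remaining points at the origin.

Let $x_i$ lie at a site with index $k$, and define
$$g(x)=1-h^{-2}\{|x-x_i|^2-K\delta\,(x-x_i)_1\}, \tag{4.4}$$
where the subscript $1$ denotes the first coordinate. By (2.3),
$$\sum_jw_{ij}g(x_j)\ge1-(2\sqrt d+1)b/h^2\ge1/2. \tag{4.5}$$
Every design point has the form $x_i+(l\delta,hz)$ with $l\in\mathbb Z$ and $z\in\mathbb Z^{d-1}$. At such a point
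$$g=1+l-l^2/K-|z|^2,$$
which is non-positive for $l\le-1$ and for $l\ge K+1$. For $0\le l\le K$, each location holds at most $2^{K-k-l}$ points. Writing $g_+=\max(g,0)$, we get
$$\sum_jg_+(x_j)^2\le2^{K-k}\sum_{l\ge0}2^{-l}(1+l)^2(1+2\sqrt{1+l})^{d-1}\le C2^{K-k}.$$
As the weights are non-negative, (4.5) also holds with $g_+$ in place of $g$. The Cauchy–Schwarz inequality gives $V_i\ge c2^{k-K}$. So every site contributes at least $c$ to $V(W)$, and (4.3) follows.

For a class $\mathcal C$ of smoothers, define
$$R^\star(\mathcal C)=\sup_{x_1,\ldots,x_n}\ \inf_{W\in\mathcal C}R(W).$$
Take $b^\star=(L^{1/2}/n)^{2/(d+4)}$. Part (a) gives $R(W)=O(b^{\star2})$ on every design. On the design in (b), either $B(W)>b^\star$ or (4.3) holds. Hence, both for the non-negative smoothers and for the admissible non-negative smoothers,
$$R^\star\asymp\Big(\frac{\sqrt{\log n}}{n}\Big)^{4/(d+4)}, \tag{4.6}$$
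with constants depending on $d$ and $\sigma$.

In particular, suppose the uniform bias is required to be $O(n^{-2/(d+4)})$. By (2.2) and (4.3), there are designs on which the $MISE$ of any non-negative smoother is then at least of order $n^{-4/(d+4)}\sqrt{\log n}$, whatever $m$ may be. These lower bounds use the uniform bias requirement, and are not claims about the $MISE$ alone.

## 5. Modified Estimators for Curves

Let $d=1$ and $x_1\le\cdots\le x_n$. A matrix is *totally positive* if all its minors are non-negative. We use the following standard facts (Karlin (1968), Pinkus (2010)).

- A totally positive matrix does not increase the number of sign changes of a vector.
- Products and block diagonal arrangements of totally positive matrices are totally positive.
- B-spline collocation matrices at ordered points are totally positive.
- The inverse of a positive definite tridiagonal matrix with non-positive off-diagonal entries is totally positive.

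Chen's first smoother is totally positive, because its kernel is $\{t/(1-t)\}^{x/b}$ times a function of $x$ and a function of $t$. An average of regressograms need not be. The next result gives the cost of restoring this property.

**Theorem 2.** *Let $d=1$, let $n$ be sufficiently large and let $n^{-1/2}\le b\le n^{-1/5}$. For a class $\mathcal C$, let $V^\star$ be the supremum over designs of $\inf\{V(W):W\in\mathcal C,\ B(W)\le b\}$. For the totally positive smoothers,*
$$V^\star\asymp b^{-1/2}\log n. \tag{5.1}$$
*For the admissible totally positive smoothers,*
$$V^\star\asymp b^{-3/4}\sqrt{\log n}. \tag{5.2}$$

The lower bounds are derived in the Appendix. They use only the minors of orders one and two, and admissibility enters only through the fact that the columns sum to one.

We now construct smoothers which attain the upper bounds. It suffices to obtain $B(W)\le Cb$, since $b$ can then be rescaled. By the remark after (2.2), we may assume that the design points are distinct. Divide $[0,1]$ into $\lceil b^{-1/2}\rceil$ equal intervals and smooth separately in each, so that $q_i\le b$. Label the points of one interval $x_1<\cdots<x_r$.

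For (5.1), use the identity matrix if $r\le3$. Otherwise split the points into consecutive groups of sizes
$$1,2,\ldots,2^{p-1},\ r',\ 2^{p-1},\ldots,2,1,\qquad 2^p\le r'<2^{p+2}.$$
Compute the mean of $(x_j,y_j)$ in each group and interpolate these means linearly. The smoother is the product of a linear B-spline collocation matrix and a block averaging matrix, so it is totally positive. It has $\mu_i=0$. A point uses only its own group and one adjacent group, whose sizes differ by a factor of at most eight. Each group therefore contributes at most eight to $V(W)$, and $V(W)\le Cb^{-1/2}L$.

For (5.2), let the fitted values minimise
$$\sum_{i=1}^r(y_i-f_i)^2+\sum_{i=1}^{r-1}\omega_i(f_{i+1}-f_i)^2,\qquad\omega_i=\frac{b\,i(r-i)}{r(x_{i+1}-x_i)}. \tag{5.3}$$
The factor $i(r-i)$ is a rank version of the factor $x(1-x)$ in the variance of the beta kernel. Penalties which vanish at the ends were used for splines by Oehlert (1992).

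If $f^T\Omega f$ denotes the penalty, then $W=(I+\Omega)^{-1}$ is a symmetric totally positive smoother with eigenvalues in $(0,1]$. For the vector $x=(x_i)$ we have $(\Omega x)_i=b(2i-r-1)/r$ and $Wx-x=-W\Omega x$. Hence $|\mu_i|\le b$. The Appendix shows that, over all the intervals together,
$$V(W)\le{\rm tr}\,W\le C(b^{-3/4}L^{1/2}+b^{-1/2}L). \tag{5.4}$$
The first term dominates in the stated range of $b$.

Finally, join successive non-empty intervals by a sufficiently small positive $\omega_i$. This keeps total positivity, does not increase the trace, and changes $B(W)$ by at most $b$. It makes the eigenvalue one simple, so the smoother becomes admissible.

As in the derivation of (4.6), the choices $b=(L/n)^{2/5}$ and $b=(L^{1/2}/n)^{4/11}$ give, respectively,
$$R^\star\asymp(\log n/n)^{4/5}\qquad\text{and}\qquad R^\star\asymp(\sqrt{\log n}/n)^{8/11}. \tag{5.5}$$

## 6. Comparison with Local Linear Fitting

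For curves, none of these losses occurs when negative weights are allowed. Fit a least squares line in each interval of a partition of mesh $h$, using the mean if all design points in the interval coincide. Consider the line fitted to the values $m(x_j)$, and let $\bar x$ be the mean of the points in the interval. Its value at $\bar x$ is within $h^2/2$ of $m(\bar x)$. Its slope is a weighted average of chord slopes, and so is within $h$ of $m'(\bar x)$. Thus on every design
$$B(W)\le2h^2,\qquad V(W)\le2\lceil1/h\rceil.$$

For $d>1$, the same fit can be applied along each line parallel to the first axis in the design of Section 4. This gives $B(W)\le b$ and $V(W)\le Cb^{-d/2}$. So the logarithm in (4.3) is caused by the sign restriction. Table 1 collects the results for curves.

Table 1. The worst-case risk $R^\star$ for $d=1$. The last four orders are exact.

| Restriction on the smoother | $R^\star$ |
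|---|---|
| none | $O(n^{-4/5})$ |
| non-negative | $n^{-4/5}(\log n)^{2/5}$ |
| non-negative and admissible | $n^{-4/5}(\log n)^{2/5}$ |
| totally positive | $n^{-4/5}(\log n)^{4/5}$ |
| totally positive and admissible | $n^{-8/11}(\log n)^{4/11}$ |

## 7. Extensions to Nonlinear Estimators

Suppose that the errors are independent and normal, that $n$ is large and that (4.1) holds. Let $T_i$ be estimators of $m(x_i)$ which are non-decreasing in each response. Assume that for every $m\in\mathcal M$ they have finite variance and absolute bias at most $b$. Then, on the design of Section 4 with $C_2$ large enough,
$$\sup_{m\in\mathcal M}\sum_i{\rm Var}(T_i)\ge c\sigma^2b^{-d/2}L^{1/2}. \tag{7.1}$$

To see this, put $m_\zeta=\zeta\cdot(1,\phi)$ for $\zeta\in\mathbb R^{d+2}$. Fix a smooth density $\pi$ with compact support in an open ball on which $m_\zeta\in\mathcal M$, and define
$$w_{ij}=\sigma^{-2}\int E_\zeta(T_i\epsilon_j)\pi(\zeta)d\zeta.$$
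Conditioning on the other errors and using monotonicity shows that $w_{ij}\ge0$. The inequalities of Bessel and Jensen give
$$\sigma^2\sum_jw_{ij}^2\le\int{\rm Var}_\zeta(T_i)\pi(\zeta)d\zeta.$$

The derivative of $E_\zeta T_i$ in a direction $\gamma$ is $\sigma^{-2}\sum_jE_\zeta(T_i\epsilon_j)m_\gamma(x_j)$. Integration by parts therefore yields
$$\Big|\sum_jw_{ij}m_\gamma(x_j)-m_\gamma(x_i)\Big|=\Big|\int\{E_\zeta T_i-m_\zeta(x_i)\}\,\gamma\cdot\nabla\pi(\zeta)\,d\zeta\Big|\le Cb|\gamma|.$$
The function (4.4) equals $m_\gamma$ for some $\gamma$ with $|\gamma|\le Ch^{-2}$. So $\sum_jw_{ij}g(x_j)\ge1/2$ when $C_2$ is large. The rest of the proof of (4.3) used only this inequality and $w_{ij}\ge0$, and (7.1) follows.

## Appendix

The derivation of (2.4) rests on the following packing bound. Let $0<t\le d+1$. For $a=1,\ldots,J$, let $z_a\in[0,1]^d$, let $u_a\in\mathbb R^{d+1}$ with $|u_a|\le1$, and let $n_a\ge1$ with $\sum_an_a\le n$. If
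$$\frac{n_ku_a-n_au_k}{n_a+n_k}\cdot\{\phi(z_a)-\phi(z_k)\}>t\qquad\text{for all }a\ne k, \tag{A.1}$$
then
$$J\le C_0L^{1/2}t^{-d/2}. \tag{A.2}$$

**Derivation of (2.4) from (A.2).**

Take $C_1=9C_0$, and put $t(a)=\beta_M+\eta_Ms_a$. For any vectors $v_a$,
$$\max_a\frac{|v_a|}{t(a)}=\max\Big\{\sum_a\theta_a\cdot v_a:\ \sum_at(a)|\theta_a|\le1\Big\}.$$
By the minimax theorem, it suffices to find for each such $(\theta_a)$ one pair whose merger gives $\sum_a\theta_a\cdot(\Phi_a-\Phi_a')\le4/M$. For the pair $a,k$, this sum equals
$$\frac{n_k\theta_a-n_a\theta_k}{n_a+n_k}\cdot(\Phi_a-\Phi_k). \tag{A.3}$$

At least $M/2$ cells satisfy $t(a)|\theta_a|\le2/M$. We sort these cells into classes. Put $r_0=0$, $t_j=\beta_M+\eta_Mr_j$ and $r_{j+1}=r_j+t_j$, so that $t_j=\beta_M(1+\eta_M)^j$. Class $j$ consists of those cells with $r_j\le s_a<r_{j+1}$. A non-empty class has $t_j\le d+1$, because $s_a\le d$.

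Since $1-(1+\eta)^{-d/2}\ge\eta/4$ for $0<\eta\le1$,
$$\sum_{j\ge0}C_0L^{1/2}t_j^{-d/2}\le\frac{4C_0L^{1/2}}{\eta_M\beta_M^{d/2}}=4C_0L^{1/2}\beta^{-d/2}\frac MN<\frac M2.$$
So some class $j$ has more than $C_0L^{1/2}t_j^{-d/2}$ members.

In this class put $u_a=Mt_j\theta_a/2$. Then $|u_a|\le1$, as $t_j\le t(a)$. By (A.2), the inequality in (A.1) with $t=t_j$ fails for some pair $a,k$. Replacing $\phi(z_a)-\phi(z_k)$ by $\Phi_a-\Phi_k$ changes its left side by at most $|s_a-s_k|\le t_j$. Hence (A.3) is at most $2t_j\cdot2/(Mt_j)=4/M$, as required.

**Derivation of (A.2).**

Write $\phi_a=\phi(z_a)$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\tau=t/\{16(d+4)\}$.

*Step 1.* We replace the pairwise condition (A.1) by one involving a single potential $\psi$. Specifically, we find a set $\mathcal A$ of at least $J/2$ indices, numbers $\psi_a$, and vectors $\xi_a\in\mathbb R^{d+1}$ with $\langle\xi_a\rangle\le C\sqrt n$, such that
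$$\psi_k-\psi_a-\xi_a\cdot(\phi_k-\phi_a)\ge\tau\langle\xi_a\rangle\qquad(a\in\mathcal A,\ k\ne a). \tag{A.4}$$
The tool is quadratically regularised optimal transport (Blondel, Seguy and Rolet (2018)), here with a regularisation that grows with $|\xi|$. The integration by parts is suggested by the construction of Stein kernels in Fathi (2019).

Let $H(\xi)=\tau\langle\xi\rangle$. Let $\nu(\xi)$ be proportional to $\langle\xi\rangle^{-d-3}$ on $\mathbb R^{d+1}$, with $\int\nu=\sum_an_a$. For $\psi\in\mathbb R^J$ put $\ell_a(\xi)=\xi\cdot\phi_a-\psi_a$ and
$$F(\xi,\psi)=\max_p\Big\{\sum_ap_a\ell_a(\xi)-\tfrac12H(\xi)\sum_ap_a^2\Big\},$$
where $p$ ranges over probability vectors. The unique maximiser is $p_a=g_a/H$. Here $g_a=(\ell_a-\rho)_+$, and $\rho(\xi)$ is determined by $\sum_ag_a=H$. Also $\partial F/\partial\psi_a=-p_a$.

The function
$$\psi\mapsto\int F(\xi,\psi)\nu(\xi)d\xi+\sum_an_a\psi_a$$
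is differentiable, and is unchanged when a constant is added to all the $\psi_a$. Up to an additive constant it is at least $\sum_an_a(\psi_a-\min_k\psi_k)$. It therefore has a minimiser. We fix this $\psi$, for which
$$\int p_a\nu=n_a\qquad\text{for all }a. \tag{A.5}$$

Let $S(\xi)=\{a:g_a(\xi)>0\}$, and let $\bar\phi_S$ be the unweighted mean of $\phi_a$ over $S$. The function $\rho$ is the maximum of $(\sum_{a\in U}\ell_a-H)/|U|$ over non-empty sets $U$. So $\rho$ and the $g_a$ are Lipschitz. Where they are all differentiable, $\nabla g_a=0$ for $a\notin S$ and $\nabla g_a=\phi_a-\nabla\rho$ for $a\in S$. Since $\sum_a\nabla g_a=\nabla H$, we have almost everywhere
$$\nabla g_a=I(a\in S)\{\phi_a-\bar\phi_S+\nabla H/|S|\}.$$
As $|\nabla\nu|\le(d+3)\nu/\langle\xi\rangle$, integration by parts and (A.5) give
$$\Big|\int\nu\nabla g_a\Big|=\Big|\int g_a\nabla\nu\Big|\le(d+3)\tau n_a.$$

Define
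$$\alpha_a=\int I(S=\{a\})\nu,\qquad\gamma_a=\int I(a\in S,\ |S|\ge2)\nu.$$
By (A.5), $\alpha_a\le n_a\le\alpha_a+\gamma_a$. Using $|\nabla H|\le\tau$, we obtain
$$\Big|\int I(a\in S)(\phi_a-\bar\phi_S)\nu\Big|\le\tau\{(d+4)n_a+\gamma_a/2\}. \tag{A.6}$$

Put $\theta_a=u_a/n_a$. Condition (A.1) says that $(\theta_a-\theta_k)\cdot(\phi_a-\phi_k)>t(n_a^{-1}+n_k^{-1})$. Hence
$$\sum_{a\in S}\theta_a\cdot(\phi_a-\bar\phi_S)=\frac1{|S|}\sum_{a,k\in S,\ a<k}(\theta_a-\theta_k)\cdot(\phi_a-\phi_k)\ge\frac t2I(|S|\ge2)\sum_{a\in S}\frac1{n_a}.$$
Integrate against $\nu$, and use (A.6) and $|\theta_a|\le1/n_a$. With $\Gamma=\sum_a\gamma_a/n_a$, this gives
$$t\Gamma/2\le\tau\{(d+4)J+\Gamma/2\}.$$
By the choice of $\tau$, $\Gamma\le J/4$. So the set $\mathcal A=\{a:\gamma_a\le n_a/2\}$ has at least $J/2$ members.

For $a\in\mathcal A$ we have $\alpha_a\ge1/2$. The $\nu$-mass of $\{\langle\xi\rangle>r\}$ is at most $Cn/r^2$. Thus there is a $\xi_a$ with $S(\xi_a)=\{a\}$ and $\langle\xi_a\rangle\le C\sqrt n$. At this point $\ell_a=\rho+H$ and $\ell_k\le\rho$ for $k\ne a$, which is (A.4).

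*Step 2.* We show that (A.4) implies $|\mathcal A|\le CL^{1/2}\tau^{-d/2}$. All indices now range over $\mathcal A$.

We use Mahler's inequality. If a convex body $D\subset\mathbb R^d$ has the origin in its interior, and $D^\circ=\{y:y\cdot x\le1\text{ for all }x\in D\}$, then
$${\rm vol}(D)\,{\rm vol}(D^\circ)\ge c.$$
See Kuperberg (2008) for a version without symmetry. Its use in counting arguments is familiar from polytope approximation (Arya, da Fonseca and Mount (2012)).

Write $\xi_a=(\xi_a',\xi_a'')\in\mathbb R^d\times\mathbb R$ and $v_a=\xi_a'+2\xi_a''z_a$. Let $\Lambda_a$ be the power of two in $[\langle\xi_a\rangle,2\langle\xi_a\rangle)$. Then $|v_a|\le3\sqrt d\,\Lambda_a$, and $\Lambda_a$ takes at most $CL$ values. Define
$$f_a(x)=\psi_a+v_a\cdot(x-z_a)-2\Lambda_a|x-z_a|^2,\qquad e_{ak}=\frac{\psi_k-f_a(z_k)}{\Lambda_a}.$$
Then $e_{aa}=0$. Since $\xi_a\cdot(\phi_k-\phi_a)=v_a\cdot(z_k-z_a)+\xi_a''|z_k-z_a|^2$, (A.4) gives
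$$e_{ak}\ge\tau/2+|z_k-z_a|^2\qquad(k\ne a). \tag{A.7}$$
Let $D_a$ be the convex hull of the unit ball and the points $(z_k-z_a)/e_{ak}$, $k\ne a$.

First consider the sets
$$Z_a=v_a/\Lambda_a+4z_a+{\rm int}\,D_a^\circ,$$
which lie in a ball of radius $7\sqrt d+1$. Suppose that $a\ne k$ and $\Lambda_a=\Lambda_k=\Lambda$. If $y\in Z_a$, then $(y-v_a/\Lambda-4z_a)\cdot(z_k-z_a)<e_{ak}$. This rearranges to
$$y\cdot(z_k-z_a)<(\psi_k/\Lambda+2|z_k|^2)-(\psi_a/\Lambda+2|z_a|^2).$$
If $y\in Z_k$, the reverse strict inequality holds. So the sets $Z_a$ with a common value of $\Lambda_a$ are disjoint, and
$$\sum_a{\rm vol}(D_a^\circ)\le CL. \tag{A.8}$$

Next consider the sets $X_a=z_a+\kappa\tau D_a$, where $\kappa\le1/4$ is a small constant. We claim that these are all disjoint, whatever the values of $\Lambda_a$. Any $x\in X_a$ can be written as
$$x=z_a+\sum_{j\ne a}\pi_j(z_j-z_a)+u,\qquad\pi_j\ge0,\quad\sum_{j\ne a}\pi_je_{aj}\le\kappa\tau,\quad|u|\le\kappa\tau.$$
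By (A.7), $\sum_{j\ne a}\pi_j\le2\kappa$. Put $\pi_a=1-\sum_{j\ne a}\pi_j\ge1/2$.

The distribution with masses $\pi_j$ at $z_j$ has mean within $\kappa\tau$ of $x$, so $x\in[-1,2]^d$. By (A.7) its total variance is at most $\kappa\tau$. The gradient and Hessian of $f_k$ are bounded by $C\Lambda_k$ on $[-1,2]^d$. Hence, for every $k$,
$$\Big|\sum_j\pi_jf_k(z_j)-f_k(x)\Big|\le C\kappa\tau\Lambda_k.$$
Now $f_a(z_j)-f_k(z_j)=\Lambda_ke_{kj}-\Lambda_ae_{aj}$. For $k\ne a$ we have $\sum_j\pi_je_{kj}\ge\pi_ae_{ka}\ge\tau/4$. Averaging over $j$ gives
$$f_a(x)-f_k(x)\ge\tau\Lambda_k/4-C\kappa\tau(\Lambda_a+\Lambda_k).$$

If $x$ also belonged to $X_k$, we could interchange $a$ and $k$ and add the two inequalities. This would give
$$0\ge\tau(\Lambda_a+\Lambda_k)(1/4-2C\kappa),$$
which is false for small $\kappa$. The claim follows, and so
$$\sum_a{\rm vol}(D_a)\le3^d(\kappa\tau)^{-d}. \tag{A.9}$$

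Mahler's inequality, the Cauchy–Schwarz inequality, (A.8) and (A.9) now give
$$J/2\le|\mathcal A|\le C\sum_a\{{\rm vol}(D_a)\,{\rm vol}(D_a^\circ)\}^{1/2}\le CL^{1/2}\tau^{-d/2}.$$
This proves (A.2).

**Derivation of the lower bound in (5.1).**

Put $h=2\sqrt b$ and $K=\lfloor(\log_2n)/10\rfloor$, so that $2^K\le b^{-1/2}$. The design has $\lfloor1/(3h)\rfloor$ consecutive periods of length $3h$, starting at zero. Measured from the start of a period, there is a cluster of points in $(0,h]$ and one lone point at $2h$. Unused points are put at the origin.

Let $l$ be the index of a lone point. All other design points are at distance at least $h$ from it, and $q_l\le2b$ by (2.3). So $w_{ll}\ge1/2$. The minors of order two then give
$$w_{ij}\le2w_{il}w_{lj}\qquad\text{if }i<l<j\text{ or }j<l<i. \tag{A.10}$$

For (5.1), let the cluster have $n_k=2^{3K-k}$ points at $(1-2^{-k})h$, for $k=1,\ldots,K$. This uses $O(n^{11/20})$ points in all. Fix $i$ at site $k$ of a cluster, let $l$ be the next lone point, and put $g(x)=1+2^k(x-x_i)/h$. Then
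$$\sum_jw_{ij}g(x_j)\ge1-2^kb/h\ge1/2.$$

At design points to the left of $x_i$ we have $g\le0$. Sites $k,\ldots,K$ hold fewer than $2n_k$ points, and there $g\le2$. Further, $g(x_l)\le2^{k+1}$ and
$$\sum_{j>l}w_{lj}g(x_j)\le g(x_l)+2^kq_l^{1/2}/h\le3\cdot2^k.$$
Using (A.10), $w_{il}\le V_i^{1/2}$ and $4^k\le n_k$, we find
$$1/2\le2(2n_kV_i)^{1/2}+8\cdot2^kw_{il}\le C(n_kV_i)^{1/2}.$$
So each site contributes at least $c$ to $V(W)$. Hence $V(W)\ge cK/h$.

**Derivation of the lower bound in (5.2).**

Keep $h$, $K$ and the lone points, but change the clusters. For a small constant $c_1$, put
$$p=\lfloor c_1\{h/(Kb)\}^{1/2}\rfloor,\qquad P=Kp,\qquad\delta=h/P.$$
For large $n$ we have $p\ge1$. Measuring $x$ from the start of the period, define
$$f(x)=\frac{p\delta}{\log2}\,b\,2^{(x-h)/(p\delta)}.$$
On $[0,h]$ both $f$ and $f'$ lie in $(0,b]$, and $f'\ge b2^{-K}$. Put $n_k=\lceil1/f'(k\delta)\rceil$ points at $k\delta$, for $k=1,\ldots,P$, so that $1\le n_kf'(k\delta)\le2$. This uses at most $CK^{1/2}2^Kb^{-7/4}=o(n)$ points in all.

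Let $\mathcal I$ be the index set of any cluster other than the first, and put $o_i=\sum_{j\notin\mathcal I}w_{ij}$. The columns of $W$ sum to one. By (A.10), the total weight which the rows in $\mathcal I$ place on or beyond either adjacent lone point $l$ is at most $2\sum_iw_{il}\le2$. Thus $\sum_{i\in\mathcal I}o_i\le4$.

Since $f>0$ and the rows and columns sum to one,
$$\sum_{i,j\in\mathcal I}w_{ij}\{f(x_j)-f(x_i)\}\le\sum_{i\in\mathcal I}o_if(x_i)\le4b.$$
Also $|\sum_{j\in\mathcal I}w_{ij}(x_j-x_i)|\le b+o_i$ and $P\le\sum_{i\in\mathcal I}f'(x_i)\le2P$. It follows that
$$\sum_{i,j\in\mathcal I}w_{ij}\{f(x_j)-f(x_i)-f'(x_i)(x_j-x_i)\}\le(2P+8)b\le10Pb. \tag{A.11}$$

The expression in braces equals $f(x_i)(e^u-1-u)$, with $u=(x_j-x_i)\log2/(p\delta)$. When $x_j\ne x_i$ we have $|u|\ge(\log2)/p$, so the expression is at least $cf'(x_i)\delta/p$.

Let $U_i$ be the total weight which row $i$ places on its own site. By (A.11),
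$$\sum_{i\in\mathcal I}f'(x_i)U_i\ge P-4b-CPpb/\delta.$$
As $pb/\delta=Kp^2b/h\le c_1^2$, the right side is at least $P/2$ when $c_1$ is small and $n$ is large. At site $k$ we have $V_i\ge U_i^2/n_k\ge f'(x_i)U_i^2/2$. The Cauchy–Schwarz inequality gives
$$\sum_{i\in\mathcal I}V_i\ge\frac{(P/2)^2}{4P}=\frac P{16}.$$
Summing over the clusters, $V(W)\ge cP/h\ge cK^{1/2}b^{-3/4}$.

**Derivation of (5.4).**

Deleting terms from the penalty in (5.3) can only increase ${\rm tr}(I+\Omega)^{-1}$. We may therefore cut the points into consecutive groups and add the traces for the groups.

Consider a group of $s$ points with penalty matrix $\Omega_G$. Let $\Omega_G^+$ be its pseudo-inverse, and let $\mathbf e_i$ denote the coordinate vectors. For $i<j$,
$$(\mathbf e_i-\mathbf e_j)^T\Omega_G^+(\mathbf e_i-\mathbf e_j)=\sum_{i\le l<j}\omega_l^{-1}.$$
The sum of the left side over all pairs is $s\,{\rm tr}\,\Omega_G^+$. Hence
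$${\rm tr}(I+\Omega_G)^{-1}\le1+{\rm tr}\,\Omega_G^+\le1+\frac{s-1}2\sum_l\omega_l^{-1}, \tag{A.12}$$
where the last sum is over the terms inside the group.

In one interval, divide each half of the indices into ranges on which $2^k\le\min(i,r+1-i)<2^{k+1}$. There are at most $CL$ ranges. A range with index $k$ has at most $2^k$ points, and inside it
$$\omega_l^{-1}\le2^{1-k}(x_{l+1}-x_l)/b.$$
Suppose that it spans a length $\lambda$, and put $p=1+\lfloor(\lambda/b)^{1/2}\rfloor$. Cut it into at most $2p$ groups, each of length at most $\lambda/p$ and with $s-1\le2^k/p$. For each group, the right side of (A.12) is at most $1+\lambda/(bp^2)\le2$.

The lengths $\lambda$ in one interval sum to at most $b^{1/2}$. By the Cauchy–Schwarz inequality, the interval contributes at most $C(L+L^{1/2}b^{-1/4})$ to the trace. There are $\lceil b^{-1/2}\rceil$ intervals, and (5.4) follows.
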